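# Replicate assays in place of a gold standard: minimax rates and inference for natural mediation effects with an error-prone marker

Claude

*Autonomous unpublished manuscript*

## Abstract

Mediation analyses of vaccine trials usually treat an assay reading as the immune response itself. We study natural mediation effects when readings are noisy but stored specimens can be assayed repeatedly. Readings of a specimen are assumed independent, identically distributed, unbiased and sub-Gaussian, with an otherwise unknown distribution. Consider a randomized trial with a scalar marker, $d$ covariates, overlap, and $\alpha$-Hölder densities and risk, where $\alpha>(d+1)/4$ and $\alpha\neq1$. With $n$ participants and $m$ expected assays, we show that the minimax error over all estimators and all sequential designs has order
$$\min(m,n)^{-1/2}+m^{-\alpha/(\alpha+1)}+(mn)^{-2\alpha/(4\alpha+d+3)}.$$
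When $m\asymp n$ and $\alpha>\max\{1,(d+3)/4\}$, we obtain root-$n$ Wald intervals. In the same model, designs with a bounded number of replicates converge at best logarithmically, and no design with equal replication attains the root-$m$ rate. We also find the minimax rate for trials with discrete covariates in which placebo recipients have no immune response, under conditions on weak responders and apart from one boundary case.

## 1 Introduction

Evidence that an antibody response mediates protection can support the approval of later vaccines without a new efficacy trial. Such evidence comes from specimens that are collected from all participants and assayed in a subset. Benkeser, Díaz and Ran (2021) developed multiply robust estimators of natural mediation effects for this setting. Their theory takes the response to be measured exactly in those sampled.

Assays are noisy, however, and there is often no error-free reference assay. Even a marker that carries the whole effect of a vaccine can then appear to carry only part of it.

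Existing corrections rely on additional structure or converge slowly. Valeri, Lin and VanderWeele (2014) work with parametric models. Guo et al. (2026) construct influence functions when several proxies identify the full-data law. Jiang, Hughes and Hejazi (2026) treat the different problem of a limit of quantification. Without such structure, one faces deconvolution, where Gaussian error gives logarithmic rates over finite-smoothness classes (Carroll and Hall, 1988; Fan and Truong, 1993; Butucea, 2007). Duplicate readings can identify the error distribution (Delaigle, Hall and Meister, 2008), but these slow rates hold even when it is known.

In this work, we make the number of assays on each specimen part of the sampling design and ask what accuracy a given budget can buy. We first correct the one-step estimator of Benkeser et al., using little more than one assay per sampled participant on average (Theorem 1). Our main result is the minimax rate over all sequential designs in a Hölder model, together with Wald inference (Theorem 2). The upper bound needs no knowledge of the error distribution, while the lower bound holds even for known Gaussian errors. Theorem 3 shows that unequal replication is necessary. Theorem 4 treats seronegative populations, the setting that motivated Benkeser et al.

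Several of our tools come from simulation. Randomized multilevel debiasing is due to McLeish (2011), Rhee and Glynn (2015) and Blanchet and Glynn (2015), following Giles (2008). Adaptive allocation of replicates appears in Broadie, Du and Moallemi (2011) and Giles and Haji-Ali (2019). The closest minimax study we know is Wang et al. (2022), which considers the mean, quantiles, maximum and trimmed mean of a population of bandit arms. A mediation effect involves a ratio of latent densities that depend on covariates. Its rate is therefore also governed by pairs of similar participants, which calls for a different design and lower bound. We borrow the expansion around a pilot estimate and the random-sign alternatives from the error-free theory of Birgé and Massart (1995), Kerkyacharian and Picard (1996) and Robins et al. (2009).

## 2 Background

### 2.1 Natural mediation effects

A trial yields $n$ independent copies of $X=(W,A,S,Y)$. Here $W$ denotes covariates, $A\sim\text{Bernoulli}(1/2)$ is the vaccine assignment and is independent of $W$, $S$ is the immune response, and $Y$ is a binary endpoint. We observe $V=(W,A,Y)$ for everyone.

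Let $\mu(w,s)=E(Y\mid A=1,W=w,S=s)$. Under the usual identifying assumptions, the risk under vaccine with the response held at its placebo value is
$$\psi=E\{\mu(W,S)\mid A=0\}.$$
The natural direct and indirect effects compare $\psi$ with the two arm-specific risks. These risks require no assays, so we focus on $\psi$.

Let $a$ and $b$ be the densities of $(W,S)$ in the placebo and vaccine arms. Put $f=\mu b$ and $\omega=a/b$, so that $\psi=\int fa/b$. Given fitted functions $\hat\omega$, $\hat\mu$ and $\bar\mu$, the uncentered influence function (Tchetgen Tchetgen and Shpitser, 2012) is estimated by
$$\hat\varphi(V,S)=2A\,\hat\omega(W,S)\{Y-\hat\mu(W,S)\}+2(1-A)\{\hat\mu(W,S)-\bar\mu(W)\}+\bar\mu(W).\tag{1}$$
With the fits held fixed, its bias is
$$\mathrm{Rem}=E\hat\varphi(V,S)-\psi=\int(\hat\omega-\omega)(\mu-\hat\mu)\,b .$$

### 2.2 Assay error and sequential designs

The response $S$ is never observed. We assume the following.

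**A1.** Each participant has an unknown distribution $H$, and the pairs $(X,H)$ are independent and identically distributed. Given all these pairs, assays are independent, and each is drawn from the $H$ of the participant assayed. A draw $Z$ satisfies $E(Z\mid X,H)=S$ and $E\{e^{t(Z-S)}\mid X,H\}\le e^{\sigma^2t^2/2}$ for all $t$.

For vector markers, the last condition applies to each coordinate. The error distribution may depend on the response, covariates, arm and outcome, and may vary between specimens.

A *design* repeatedly chooses a participant to assay, or stops. Each choice may use all the $V_i$, all earlier readings and independent randomization. A design has *budget* $m$ if its expected number of assays is at most $m$ throughout the model. Case-cohort sampling is an example. We write $N=\min(m,n)$ and
$$\mathcal R(n,m)=\inf_{\text{designs with budget }m}\ \inf_{\hat\psi}\ \sup_P E_P|\hat\psi-\psi| .$$
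Constants in $\lesssim$ and $\asymp$ depend only on the fixed parameters of the model. Statements about $\mathcal R$ are for fixed $\sigma>0$ and all sufficiently large $N$.

### 2.3 Review of randomized multilevel estimation

Fix $1<\kappa<\gamma\le2$, $\tau\in(0,1]$ and an integer $k\geq1$. Draw an independent integer $J\ge0$ with $P(J\ge j)=\pi_j=\tau2^{-\kappa j}$ for $j\ge1$, and assay the specimen $k2^J$ times.

Let $\bar Z_j$ be the mean of the first $k2^j$ readings, and let $\bar Z_j'$ and $\bar Z_j''$ be the means of their two halves. The *corrected value* of a function $F$ is
$$F^c=F(\bar Z_0)+\sum_{j=1}^J\frac{\Delta_j}{\pi_j},\qquad \Delta_j=F(\bar Z_j)-\frac{F(\bar Z_j')+F(\bar Z_j'')}{2}.\tag{2}$$
This is a version of the construction of Blanchet and Glynn (2015). For $F$ in the Hölder class $C^\gamma$, it is unbiased for $F(S)$ and has finite variance and finite expected cost (Lemma 1). By contrast, a single Gaussian reading allows unbiased estimation only of entire functions (Stefanski, 1989).

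## 3 Methods

All proofs are in the Supporting Information.

### 3.1 A corrected one-step estimator

Let the sampling indicators $R_i$ be drawn independently with known probabilities $g_R(V_i)$. For each sampled participant, apply (2) with $k=1$ to $s\mapsto\hat\varphi(V_i,s)$, and call the result $\hat\varphi_i^c$. For a fitted function $\hat Q$, define
$$\Gamma_i=\hat Q(V_i)+\frac{R_i}{g_R(V_i)}\{\hat\varphi_i^c-\hat Q(V_i)\},\qquad \hat\psi_1=\frac1n\sum_{i=1}^n\Gamma_i .$$
Let $\Gamma_i^0$ be the same expression with $\hat\varphi(V_i,S_i)$ in place of $\hat\varphi_i^c$. Its average is the usual one-step estimator with an error-free assay.

**Theorem 1.** *Assume A1, with $S\in\mathbb R^q$. Suppose that $\hat\varphi$ and $\hat Q$ are fitted on an independent sample. For a constant $B$, suppose that $g_R\ge1/B$, $|\hat Q|\le B$ and $\sup_v\|\hat\varphi(v,\cdot)\|_{C^\gamma(\mathbb R^q)}\le B$. Then the following hold, with $C$ depending only on $(B,q,\kappa,\gamma)$.*

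*(a) A sampled participant needs at most $1+C\tau$ assays on average.*

*(b) Given the fits, $E\hat\psi_1=\psi+\mathrm{Rem}$ and*
$$0\le\operatorname{Var}\Gamma_i-\operatorname{Var}\Gamma_i^0\le C(\sigma^2+\sigma^{2\gamma}/\tau).$$

*(c) Suppose that $\mathrm{Rem}=o_p(n^{-1/2})$ and that $\operatorname{Var}\hat\varphi(V,S)$, given the fits, is bounded away from zero with probability tending to one. Then $n^{1/2}(\hat\psi_1-\psi)$, divided by the sample standard deviation of the $\Gamma_i$, converges to a standard Normal distribution.*

The correction thus preserves the robustness of the error-free estimator exactly. For $\sigma\le1$, the choice $\tau=\sigma^\gamma$ makes both the added cost and the added variance $O(\sigma^\gamma)$.

### 3.2 A rate-optimal design and estimator

Theorem 1 presumes good nuisance estimates, and these must also be learned from noisy readings. We now account for the cost of the whole problem.

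**A2.** We have $(W,S)\in[0,1]^d\times[0,1]$, where $d\ge0$. The functions $f$, $a$ and $b$ have $C^\alpha$ norm at most $B$, and $b\ge1/B$, where $B\ge2$.

**Theorem 2.** *Consider the model defined by A1 and A2, with $\alpha>(d+1)/4$ and $\alpha\ne1$.*

*(a) The minimax risk satisfies*
$$\mathcal R(n,m)\asymp N^{-1/2}+m^{-\alpha/(\alpha+1)}+(mn)^{-2\alpha/(4\alpha+d+3)}.\tag{3}$$
*The lower bound holds even if the errors are known to be Normal$(0,\sigma^2)$.*

*(b) Suppose that $\alpha>1$, that $N\to\infty$, and that the last term of (3) is $o(N^{-1/2})$. Then some design with budget $m$ yields an estimator $\hat\psi_2$ and a standard error $\widehat{\mathrm{se}}=O_p(N^{-1/2})$ with the following property. At every distribution in the model with $\psi>0$, the ratio $(\hat\psi_2-\psi)/\widehat{\mathrm{se}}$ converges to a standard Normal distribution.*

The condition $\alpha>(d+1)/4$ places us above the classical root-$n$ threshold for error-free data. When $m\asymp n$, assay error raises that threshold to
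$$\alpha^*=\max\{1,(d+3)/4\}.$$
Root-$n$ inference is possible above $\alpha^*$, and root-$n$ estimation is impossible below it. For $d\ge1$, the rate becomes $n^{-1/2}+n^{-4\alpha/(4\alpha+d+3)}$. This is the classical rate for a quadratic functional in dimension $d+3$, so under optimal replication the assay error costs as much as two more covariates.

The design has three steps.

1. A pilot estimate reduces $\psi$ to integrals of products of densities. Each integral is split into contributions from resolutions $h=2^{-l}$.
2. At each resolution, we select a random set of cells of side $h$ in the space of $(W,S)$.
3. Participants whose covariates lie near a selected cell are screened with batches of increasing size. Those whose response appears far from the cell are dropped at random, and the rest are reweighted and corrected by (2).

Locating one response to within $h$ takes about $h^{-2}$ assays. Screening finds participants in a chosen cell at the same order of cost, so the budget can be concentrated on participants who resemble one another.

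### 3.3 Designs with capped or equal replication

**Theorem 3.** *Assume A2 with any $\alpha>0$, and let the errors be Normal$(0,\sigma^2)$. For large $m$ and every $n$ and $k$, the following hold for designs with budget $m$.*

*(a) If no specimen is assayed more than $k$ times, every estimator has worst-case risk $\gtrsim k^{-\alpha}(\log m)^{-4\alpha}$.*

*(b) If every assayed specimen is assayed exactly $k$ times, every estimator has worst-case risk $\gtrsim m^{-\alpha/(2\alpha+1)}(\log m)^{-2}$.*

Single, duplicate and triplicate assays therefore give at best logarithmic rates. Letting a common number of replicates grow with $m$ still falls polynomially short of $m^{-1/2}$, at every finite smoothness.

### 3.4 Seronegative populations

In a population without prior infection, placebo recipients have $S=0$, and $\psi=E\mu(W,0)$. Identification rests on vaccine recipients who fail to respond. Assay error confuses these participants with weak responders.

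**A3.** The covariate $W$ takes values in a fixed finite set $\mathcal W$, each with probability at least $1/B$, where $B\ge\max(2,|\mathcal W|)$. We have $S\ge0$, and $S=0$ when $A=0$. For all $w$ and all $t>0$,
$$P(S=0\mid A=1,W=w)\ge1/B,\qquad P(0<S\le t\mid A=1,W=w)\le Bt^\beta,$$
and $|\mu(w,t)-\mu(w,0)|\le Bt^\alpha$.

**Theorem 4.** *In the model defined by A1 and A3, with $\alpha\ge0$, $\beta>0$ and $\beta\ne2$,*
$$\mathcal R(n,m)\asymp N^{-1/2}+m^{-(\alpha+\beta)/(2\alpha+\beta+2)}.$$
*The lower bound holds even if the errors are known to be Normal$(0,\sigma^2)$.*

## 4 Practical considerations in the context of vaccine trials

First, the COVID-19 simulation of Benkeser et al. has an atom of nonresponders, a positive density just above zero and a Lipschitz risk. This corresponds to $\alpha=\beta=1$ in A3. Over that class, the best rate for $m\lesssim n$ is $m^{-2/5}$. The placebo arm reveals the error distribution at zero, but by Theorem 4 even complete knowledge of the error distribution would not improve this rate.

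Second, specimens have finite volume. Truncating (2) at $K$ readings, with $K$ a power of two, adds a bias of $O(K^{-\gamma/2})$. A cap with $K/n^{1/\gamma}\to\infty$ thus suffices for Theorem 1(c). Some growth is unavoidable, since by Theorem 3(a) a root-$m$ design needs a cap of order at least $m^{1/(2\alpha)}(\log m)^{-4}$.

Third, A1 defines $S$ as the long-run mean of independent readings. Replication does not remove an error shared by all readings of a specimen. Replicates should therefore come from separate assay runs.

## 5 Discussion

The logarithmic rates associated with Gaussian measurement error depend on how readings are allocated. When specimens can be reassayed, unequal replication gives polynomial rates. With enough smoothness, it gives root-$n$ inference without a reference assay or a parametric error model.

Several questions remain open. Theorem 2 excludes vector markers, $\alpha=1$ and $\alpha\le(d+1)/4$, and Theorem 4 excludes $\beta=2$. The optimal designs use the smoothness parameters. We have not determined optimal constants or studied event rates that vanish with $n$. Our results are theoretical, and performance at realistic trial sizes has yet to be evaluated.

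## Supporting Information

We write $E_*$ for expectation given a participant's $(X,H)$. *Cost* means the expected number of assays. Multiplying $m$ by a constant does not change the order of our rates, so it is enough to construct designs of cost $O(m)$.

## A. Corrected values and proof of Theorem 1

Call a function $F$ on $\mathbb R$ *$h$-smooth* if $\|F^{(i)}\|_\infty\lesssim h^{-i}$ for $i=0,1,2$.

**Lemma 1.** *(a) If $F\in C^\gamma(\mathbb R^q)$, then $E_*F^c=F(S)$, and the cost is at most $k(1+C\tau)$. If $p\ge2$ and $\kappa(1-1/p)<\gamma/2$, then*
$$\{E_*|F^c-F(S)|^p\}^{1/p}\le C\|F\|_{C^\gamma}(\sigma+\tau^{-1+1/p}\sigma^\gamma).$$
*(b) Take $\gamma=2$, $\kappa=3/2$ and $\tau=1$. If $F$ is $h$-smooth and $k\ge h^{-2}$, then*
$$E_*(F^c)^2\lesssim\{1+k^{1/2}\operatorname{dist}(S,\operatorname{supp}F)\}^{-10}.$$

*Proof.* Since $\bar Z_j$ is the midpoint of the two half means, the linear terms in $\Delta_j$ cancel. Hence $|\Delta_j|\le C\|F\|_{C^\gamma}|\bar Z_j'-\bar Z_j''|^\gamma$. In conditional $L^p$ norms, A1 then gives
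$$\|\Delta_j\|_p\le C\|F\|_{C^\gamma}\sigma^\gamma(k2^j)^{-\gamma/2}.$$
Each half mean is distributed as $\bar Z_{j-1}$, so $E_*\Delta_j=E_*F(\bar Z_j)-E_*F(\bar Z_{j-1})$. The expectation of (2) therefore telescopes, with absolute convergence, to $F(S)$.

The cost is $k(1+\sum_{j\ge1}2^{j-1}\pi_j)$. The term $1(J\ge j)\Delta_j/\pi_j$ has norm $\pi_j^{-1+1/p}\|\Delta_j\|_p$, and $\|F(\bar Z_0)-F(S)\|_p\le C\|F\|_{C^\gamma}\sigma$. Minkowski's inequality proves (a).

For (b), we have $|F|\lesssim1$ and $\|\Delta_j\|_4\lesssim h^{-2}(k2^j)^{-1}\le2^{-j}$. A term of (2) vanishes unless one of at most three means, each of at least $k$ readings, lies in the support of $F$. This event has probability at most $6\exp\{-k\operatorname{dist}(S,\operatorname{supp}F)^2/(2\sigma^2)\}$. Apply Cauchy–Schwarz to each term and use $\sum_j\pi_j^{-1/2}2^{-j}<\infty$. ∎

**Proof of Theorem 1.** Part (a) is contained in Lemma 1. By that lemma, $\Gamma_i-\Gamma_i^0$ has mean zero given $(X_i,R_i)$ and second moment at most $C(\sigma^2+\sigma^{2\gamma}/\tau)$. Also, $E(\Gamma_i^0\mid X_i)=\hat\varphi(V_i,S_i)$. These facts give (b), as well as $\operatorname{Var}\Gamma_i\ge\operatorname{Var}\hat\varphi(V,S)$.

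Since $\kappa<\gamma$, Lemma 1 bounds a moment of $\Gamma_i$ of some order $p>2$, uniformly over the fits. Lyapunov's theorem and the weak law for the sample variance, applied conditionally on the fits, give (c). ∎

We next reduce the cost by screening, using the "Russian roulette" device of Monte Carlo simulation. A *screen* is a list of stages, each with a batch size and an interval. It starts with weight $G=1$. At each stage we run a fresh batch of assays and raise an alarm if its mean falls outside the interval. After an alarm, with probability $1/16$ we multiply $G$ by 16 and continue. Otherwise we set $G=0$ and stop.

If $p_v$ is the conditional alarm probability at stage $v$, then
$$E_*G=1,\qquad E_*G^2=\prod_v(1+15p_v),\qquad P_*(\text{pass }v\mid\text{reach }v)=\frac{1+15(1-p_v)}{16}.\tag{4}$$
When $G>0$, we compute $F^c$ from fresh assays as in Lemma 1(b). By conditional independence, $\tilde F=GF^c$ satisfies $E_*\tilde F=F(S)$ and $E_*\tilde F^2=E_*G^2\,E_*(F^c)^2$.

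**Lemma 2.** *Let $h\le1$ and let $F$ be $h$-smooth. There are screens with the following properties, where cost is conditional on $(X,H)$.*

*(a) Suppose that $S,s_0\in[0,1]$ and that $F$ is supported within $O(h)$ of $s_0$. Put $t=1+|S-s_0|/h$. Then $E_*\tilde F^2\lesssim t^{-2}$, and the cost is $\lesssim h^{-2}t^{-3/2}$.*

*(b) Suppose that $S\ge0$ and that $F$ is supported in $[h,4h]$. Fix $\beta>0$ and put $I=1(0<S\le9h)$. Then $E_*\tilde F^2\lesssim h^\beta+I$, and the cost is $\lesssim h^{-2}(1+h^{-\beta}I)$.*

*Proof.* (a) Run stages $v=v^*,v^*-1,\dots,0$, where $v^*=\lceil\log_4(1/h)\rceil$. Stage $v$ has batch size $\lceil h^{-2}8^{-v}\rceil\asymp h^{-2}8^{-v}$ and interval $s_0\pm4^vh$. Finish with $k=\lceil h^{-2}\rceil$.

Let $v_0\ge0$ be the least integer with $|S-s_0|\le4^{v_0}h$, so that $4^{v_0}\asymp t$. Chebyshev's inequality gives
$$p_v\lesssim2^{-v}\quad(v>v_0),\qquad 1-p_v\lesssim8^v16^{-v_0}\le8^{v-v_0}\quad(v\le v_0-2).$$
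Both bounds are summable. By (4), $E_*G^2\lesssim16^{v_0}\asymp t^2$, and a stage $v\le v_0$ is reached with probability $\lesssim16^{v-v_0}$. The cost, including the final correction, is thus at most a constant times
$$h^{-2}\Big(\sum_{v>v_0}8^{-v}+\sum_{v\le v_0}16^{v-v_0}8^{-v}\Big)\lesssim h^{-2}8^{-v_0}\asymp h^{-2}t^{-3/2}.$$
Lemma 1(b) gives $E_*(F^c)^2\lesssim t^{-10}$, which proves the moment bound.

(b) Run stages $v=0,\dots,v^*$, where $2^{v^*}\asymp h^{-\beta}$. Use batch sizes $\lceil2^vh^{-2}\rceil$ and the interval $[h/2,8h]$, and finish with $k=\lceil2^{v^*}h^{-2}\rceil$.

The cost is always $\lesssim h^{-2-\beta}$. If $I=0$, then $1-p_v\lesssim2^{-v}$. Stage $v$ is then reached with probability $\lesssim16^{-v}$, and the cost is $\lesssim h^{-2}$.

If $S\in[3h/4,6h]$, then $p_v\lesssim2^{-v}$, so $E_*\tilde F^2\lesssim1$. Otherwise $S$ is at least $h/4$ from the support of $F$, and $E_*\tilde F^2\lesssim16^{v^*}2^{-5v^*}\asymp h^\beta$. ∎

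## B. Upper bound and inference in Theorem 2

Put $D=d+1$ and
$$\varepsilon=m^{-\alpha/(\alpha+1)}+(mn)^{-2\alpha/(4\alpha+D+2)}+n^{-4\alpha/(4\alpha+D)}.$$
The last term is $o(n^{-1/2})$ because $4\alpha>D$.

Split the participants into a fixed number of groups of equal size $2n'\asymp n$. Within each group, give successive participants the arrival times of an independent unit-rate Poisson process. In Lemma 3 we use only arrivals before time $n'$, and we calculate as if the groups were infinite. This changes the procedure only if a group is exhausted, which has probability $O(e^{-cn})$.

### B.1 Local coefficients

Use the tensor wavelet basis of Cohen, Daubechies and Vial (1993) on $[0,1]^D$, with regularity greater than $\max(\alpha,2)$. Let $P_l$, $l\ge l_0$, be its projections, and put $h=2^{-l}$. The range of $P_{l+1}-P_l$ has an orthonormal basis of $O(h^{-D})$ wavelets $\Psi_\lambda$. These wavelets and the scaling functions have supports of diameter $O(h)$ with bounded overlap. We use the standard bounds
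$$\|P_lu\|_\infty\lesssim\|u\|_\infty,\qquad \|u-P_lu\|_\infty+h^{-D/2}|\langle u,\Psi_\lambda\rangle|\lesssim h^\alpha\|u\|_{C^\alpha}.\tag{5}$$

A *local coefficient* of $u$ is a number $h^{-D}\int uF$, where $F$ is $h^{D/2}$ times a wavelet or scaling function of level $l$ or $l+1$. Each $F(w,\cdot)$ extends to an $h$-smooth function on $\mathbb R$ with support of length $O(h)$. At an endpoint of $[0,1]$, use the quadratic Taylor polynomial times a cutoff at scale $h$.

For $p=f,a,b$, let $\zeta=2AY,\ 2(1-A),\ 2A$ respectively, so that $E\{\zeta F(W,S)\}=\int pF$. For a real number $0<k\le n'h^D$, estimate $h^{-D}\int pF$ by $k^{-1}\sum_i\zeta_i\tilde F_i$. The sum runs over arrivals in one group before time $kh^{-D}$. Here $\tilde F_i$ comes from Lemma 2(a) applied to $F(W_i,\cdot)$, and is set to zero without any assay when that function vanishes identically.

The density of $(W,S)$ is bounded, and $t^{-2}$ and $t^{-3/2}$ both integrate over $s$ to $O(h)$. The Poisson mean and variance formulas therefore show that the estimate is unbiased, with
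$$\text{variance}\lesssim1/k,\qquad \text{cost}\lesssim kh^{-2}.\tag{6}$$

### B.2 Integrals of products

**Lemma 3.** *Fix $r\ge1$. Let $u_0$ be known. For $1\le j\le r$, let $u_j=p_j-\hat p_j$, where $p_j\in\{f,a,b\}$ and $\hat p_j$ is known. Suppose that all these functions have $C^\alpha$ norm $\lesssim1$. Then $T=\int u_0u_1\cdots u_r$ can be estimated at cost $O(m)$, with root mean squared error*

*(i) $O(N^{-1/2}+\varepsilon)$ in general;*

*(ii) $o(N^{-1/2})+O(\varepsilon)$ if $\alpha>1$, $r\ge2$ and $\max_{j\ge1}\|u_j\|_\infty\le\eta$, for a known $\eta\to0$.*

*Proof.* **Decomposition.** Let $T_l=\int\prod_{j=0}^rP_lu_j$ and $G_{lj}=\prod_{i<j}P_{l+1}u_i\prod_{i>j}P_lu_i$. Telescoping the product gives
$$T_{l+1}-T_l=\sum_{j=0}^r h^D\sum_\lambda x_{j\lambda}y_{j\lambda},\qquad x_{j\lambda}=h^{-D/2}\langle u_j,\Psi_\lambda\rangle,\quad y_{j\lambda}=h^{-D/2}\langle G_{lj},\Psi_\lambda\rangle .$$
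The function $G_{lj}$ is uniformly within $O(h^\alpha)$ of the Hölder function $\prod_{i\ne j}u_i$. So (5) gives $|x_{j\lambda}|,|y_{j\lambda}|\lesssim h^\alpha$, and hence $|T-T_L|\lesssim2^{-2\alpha L}$. Choose $h_L=2^{-L}$ with $h_L^{2\alpha}\asymp\varepsilon$. The last term of $\varepsilon$ ensures that $nh_L^D\gtrsim1$.

**One summand.** The number $x_{j\lambda}$ is a local coefficient of $u_j$. The number $y_{j\lambda}$ is a sum of $O(1)$ terms. Each term is a known bounded constant times a product of one local coefficient of each $u_i$, $i\ne j$, and all these coefficients are located within $O(h)$ of $\lambda$.

Estimate the coefficients of $u_i$ from group $i$, always using fresh assays. The resulting $\hat x_{j\lambda}$ and $\hat y_{j\lambda}$ are independent and unbiased. If $k\gtrsim1$, both have variance $O(1/k)$.

Put $e_l=h^\alpha$ in case (i) and $e_l=\min(h^\alpha,\eta)$ in case (ii). Then
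$$|x_{j\lambda}y_{j\lambda}|\lesssim e_l^2,\qquad\operatorname{Var}(\hat x_{j\lambda}\hat y_{j\lambda})\lesssim e_l^2/k+1/k^2.\tag{7}$$
Indeed, both factors have mean $O(e_l)$, except in case (ii) with $j=0$. In that case $x_{0\lambda}=O(h^\alpha)$ is known, and each term of $y_{0\lambda}$ contains at least two residuals. Thus $|y_{0\lambda}|\lesssim\min(h^\alpha,\eta^2)$ and $\operatorname{Var}\hat y_{0\lambda}\lesssim\eta^2/k+1/k^2$, which again gives (7).

**One level.** Let $c_0=\min(1,|\alpha-1|)$ and $w_l=2^{-c_0l}+2^{-c_0(L-l)}$. Set
$$M_l=\min(n',\,mw_lh^2),\qquad k=\min\{n'h^D,\ \max(e_l^{-2},M_lh^D)\},\qquad\rho=M_lh^D/k .$$
Then $k\gtrsim1$ and $\rho\le1$. Select each $\lambda$ independently with probability $\rho$. Estimate $T_{l+1}-T_l$ without bias by
$$\frac{h^D}{\rho}\sum_j\sum_{\lambda\text{ selected}}\hat x_{j\lambda}\hat y_{j\lambda}.$$
By (6), the cost is $\lesssim\rho h^{-D}kh^{-2}\le mw_l$, and these costs sum to $O(m)$.

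Given the participants' $(X,H)$ and arrival times, the summands for different $\lambda$ are independent. The conditional mean of each depends only on the Poisson points whose true $(W,S)$ lies within $O(h)$ of $\lambda$. Each summand is therefore correlated with only $O(1)$ others. By (7), the variance at level $l$ is at most a constant times
$$\frac{h^D}{\rho}\Big\{(1-\rho)e_l^4+\frac{e_l^2}{k}+\frac1{k^2}\Big\}\lesssim\frac1{M_l}\Big(e_l^2+\frac1{nh^D}\Big).$$
Here we used that $\rho<1$ implies $k\le e_l^{-2}$, and that $1/k\le e_l^2+1/(n'h^D)$.

**All levels.** Summing standard deviations over $l_0\le l<L$ gives at most a constant times
$$n^{-1/2}\sum_le_l+m^{-1/2}\sum_l2^le_lw_l^{-1/2}+n^{-1}h_L^{-D/2}+(mnh_L^{D+2})^{-1/2}.$$
The last two terms are $O(\varepsilon)$ by the choice of $h_L$, and the first sum is bounded. The second sum is bounded if $\alpha>1$. If $\alpha<1$, it is $O(h_L^{\alpha-1})$, and $m^{-1/2}h_L^{\alpha-1}\lesssim\varepsilon$. In case (ii), both sums tend to zero by dominated convergence.

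Finally, $T_{l_0}$ is a multilinear form in $O(1)$ local coefficients. Estimating these with $k\asymp N$ costs $O(N)$. The error is $O(N^{-1/2})$ in case (i) and $O(\eta N^{-1/2}+N^{-1})$ in case (ii). ∎

### B.3 Completion of the proof

**Pilot.** From a separate group, assay $\lfloor N^{1/2}\rfloor$ participants $\lfloor N^{1/2}\rfloor$ times each. At a resolution $h\asymp N^{-1/(10D+10)}$, estimate the local scaling coefficients of $f,a,b$ by sample averages, with replicate means in place of $S$.

Each bias is $O(h^{-D-1}N^{-1/4})$. By Hoeffding's inequality, all deviations are $O(h^{-D}N^{-1/5})$ outside an event of probability $o(N^{-1})$. By (5), the resulting function estimates have uniform error $O(N^{-1/10}+h^\alpha)$.

Replace them by a uniformly closest triple $(\hat f,\hat a,\hat b)$ in a finite $N^{-1}$-net of the class in A2. For some $c>0$ and large $N$, the three uniform errors are at most $\eta=N^{-c}$ with probability $1-o(N^{-1})$. The cost bound in Lemma 3 holds whether or not this event occurs.

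**Part (a).** Fix $K$ with $cK\ge1$. On the good event,
$$\psi=\int\{\hat f+(f-\hat f)\}\{\hat a+(a-\hat a)\}\sum_{j=0}^{K}\frac{(\hat b-b)^j}{\hat b^{\,j+1}}+O(N^{-1}).\tag{8}$$
Expanding (8) gives a known constant and finitely many integrals of the form in Lemma 3. Estimate each one conditionally on the pilot, add the estimates, and truncate to $[0,1]$. Lemma 3(i) proves the upper bound in (3).

**Part (b).** The terms of (8) with at most one residual sum to
$$\int\Big(\frac{\hat a}{\hat b}f+\frac{\hat f}{\hat b}a-\frac{\hat f\hat a}{\hat b^2}b\Big).$$
This is the mean of (1) with $\hat\omega=\hat a/\hat b$, $\hat\mu=\hat f/\hat b$ and $\bar\mu=0$. Extend that function in $s$ to $\mathbb R$ with bounded $C^\gamma$ norm, where $\gamma=\min(\alpha,2)>1$. Estimate its mean as in Theorem 1, using order $N$ participants from a separate group, with $g_R=1$ and $\tau=1$.

On $[0,1]^D$, the function $\hat\varphi$ converges uniformly in probability to its version with the true $\omega$ and $\mu$. That version has conditional means $0$ and $2\psi$ in the two arms, so its variance is at least $\psi^2>0$. The proof of Theorem 1(c) thus gives a studentized Normal limit for this part, centered at its conditional mean.

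Estimate the remaining terms of (8) by Lemma 3(ii). The hypotheses give $\varepsilon=o(N^{-1/2})$, so their total error is $o_p(N^{-1/2})$. Slutsky's theorem completes the proof. ∎

## C. Lower bounds in Theorems 2 and 3

Throughout, the errors are Normal$(0,\sigma^2)$ and the design is arbitrary. We use Le Cam's argument. Suppose that the data distributions under $P_0$ and under a mixture of alternatives are within $1/2$ in total variation, and that every alternative raises $\psi$ by at least $\Delta$. Then the worst-case risk is at least $\Delta/8$.

Kullback–Leibler (KL) divergences are calculated after a finite number of steps. The bounds do not depend on that number, so they pass to the limit.

### C.1 The parametric term

Let $\chi(s)$ be smooth and nonzero, with $|\chi|\le1$ and $\int\chi=0$. Take $a=1+c\chi$ for a small $c>0$. In the vaccine arm, let $Y$ be a fair coin. Give $(W,S)$ density $1+t\chi$ among cases and $1-t\chi$ among non-cases. Then $b=1$, the law of $V$ does not depend on $t$, and $\psi=1/2+(ct/2)\int\chi^2$.

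Reveal $S_i$ when participant $i$ is first assayed. Each such step adds $O(t^2)$ to the KL divergence from the case $t=0$. If at most $N_1$ distinct participants are assayed on average, we conclude that
$$\text{worst-case risk}\gtrsim\min(1,N_1^{-1/2}).\tag{9}$$
We may always take $N_1=N$.

### C.2 The two nonparametric terms

**Alternatives.** Under $P_0$, let $(W,S)$ be uniform in both arms, and let $Y$ be an independent fair coin. Partition $[0,1]^D$ into cubes of side $h$, where $1/h$ is an integer.

On cube $j$, let $\chi_j$ be a rescaled copy of a fixed nonzero smooth function. Take this function to be bounded by one, compactly supported in the interior of the cube, and odd under reflection of $s$ about the center. For signs $\xi_j$, put $\chi_\xi=\sum_j\xi_j\chi_j$, and let $\delta=ch^\alpha\le1/4$.

Under $P_\xi$, change only the density of $(W,S)$ among vaccinated non-cases, to $1+\delta\chi_\xi$. Then $f=1/2$, $a=1$ and $b=1+\delta\chi_\xi/2$, so A2 holds for small $c$. By oddness,
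$$\psi(P_\xi)=\frac12\int\frac1{1-\delta^2\chi_\xi^2/4}\ge\frac12+c'\delta^2.\tag{10}$$
Let $\bar P$ be the mixture over independent fair signs.

**Likelihood.** Reveal the cube $j(i)$ of every vaccinated non-case, and let $n_j$ be the number in cube $j$. Let $\mathcal F_0$ contain these labels, all the $V_i$ and the randomization of the design. This information has the same law under all hypotheses. Let $\mathcal F_t$ also contain the first $t$ readings, and put
$$M_i(t)=E_0\{\chi_{j(i)}(W_i,S_i)\mid\mathcal F_t\}.$$
These are martingales with $M_i(0)=0$ and $|M_i|\le1$. The likelihood factorizes over participants, so under $P_0$ the $S_i$ remain independent given $\mathcal F_t$. Hence only the martingale of the assayed participant moves at each step, and
$$\frac{dP_\xi}{dP_0}\Big|_{\mathcal F_t}=\prod_i\{1+\delta\xi_{j(i)}M_i(t)\}.$$
Assays of other participants do not change this ratio.

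**Information in one assay.** Suppose that step $t$ assays participant $i$ in cube $j$. Let $\Pi$ be the current posterior of $S_i$ under $P_0$. Let $p_s$ be the Normal$(s,\sigma^2)$ density, and put $\bar p=\int p_s\,d\Pi(s)$. A reading $z$ changes $M_i$ by
$$\Delta M=\int\chi_j(W_i,s)\{p_s(z)/\bar p(z)-1\}\,d\Pi(s).$$
The posterior is supported on an interval of length $h$. Two applications of Jensen's inequality give
$$\nu_t:=E_0\{(\Delta M)^2\mid\mathcal F_{t-1}\}\le\iint\Big(\int\frac{p_s^2}{p_{s'}}-1\Big)d\Pi(s)\,d\Pi(s')\le e^{h^2/\sigma^2}-1\lesssim h^2.\tag{11}$$
Set $\nu_t=0$ at all other steps, so that $E_0\sum_t\nu_t\lesssim mh^2$.

After averaging over the signs, the likelihood ratio depends on $M_i$ only through the factor $1+\delta\theta_tM_i$, where
$$\theta_t=\tanh\Big(\sum_{i'\ne i,\ j(i')=j}\operatorname{artanh}\{\delta M_{i'}(t-1)\}\Big).$$
Step $t$ therefore multiplies $d\bar P/dP_0$ by $1+x_t$, with $x_t=\delta\theta_t\Delta M/\{1+\delta\theta_tM_i(t-1)\}$. This variable has conditional mean zero and satisfies $|x_t|\le2/3$. On that range, $-\log(1+x)\le-x+Cx^2$. Thus
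$$\mathrm{KL}(P_0\,\|\,\bar P\mid\mathcal F_0)\lesssim\delta^2E_0\Big(\sum_t\theta_t^2\nu_t\Bigm|\mathcal F_0\Big).\tag{12}$$

**The second term of (3).** Since $|\theta_t|\le1$, the KL divergence is $\lesssim m\delta^2h^2$. Take $h\asymp m^{-1/(2\alpha+2)}$ and $c$ small. Pinsker's inequality and (10) give the lower bound $m^{-\alpha/(\alpha+1)}$.

**The third term of (3).** We must show that a design gains little by pursuing promising cubes. Let $U_j=\sum_{j(i)=j}M_i$. Using $|\operatorname{artanh}x-x|\le|x|^3$ for $|x|\le1/4$, and $\min(1,x)\le x^{1/2}$ for $x\ge0$, we obtain
$$|\theta_t|\le\delta|U_j(t-1)|+\delta+\min(1,\delta^3n_j),\qquad\text{so}\qquad\theta_t^2\lesssim\delta^2\{U_j(t-1)^2+n_j\}.\tag{13}$$

Let $\langle U_j\rangle$ be the predictable variation of $U_j$, which sums the $\nu_t$ over steps in cube $j$. It is also the sum of the predictable variations of $n_j$ martingales bounded by one. Hence
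$$E_0(\langle U_j\rangle_\infty-\langle U_j\rangle_t\mid\mathcal F_t)\le n_j\quad\text{for all }t .$$
Put $U_j^*(t)=\max_{t'\le t}|U_j(t')|$. Conditionally on $\mathcal F_0$, summation by parts and Doob's inequality give
$$\begin{aligned}E_0\sum_tU_j(t-1)^2\,\Delta\langle U_j\rangle_t&\le E_0\sum_t\{U_j^*(t)^2-U_j^*(t-1)^2\}(\langle U_j\rangle_\infty-\langle U_j\rangle_t)\\&\le n_jE_0U_j^*(\infty)^2\le4n_jE_0\langle U_j\rangle_\infty .\end{aligned}$$
Together with (12) and (13), this yields
$$\mathrm{KL}(P_0\,\|\,\bar P\mid\mathcal F_0)\lesssim\delta^4\big(\max_jn_j\big)E_0\Big(\sum_t\nu_t\Bigm|\mathcal F_0\Big).$$

Take $h\asymp(mn)^{-1/(4\alpha+D+2)}$. We may assume that $h^{2\alpha}\ge n^{-1/2}$, since otherwise (9) suffices. Then $nh^D\ge n^{1-D/(4\alpha)}$ is a positive power of $n$.

Each $n_j$ is Binomial$(n,h^D/4)$. By Chernoff's inequality and a union bound, the event $\mathcal E=\{\max_jn_j\le nh^D\}$ has probability tending to one. Applying Pinsker's inequality conditionally on $\mathcal F_0$ bounds the total variation distance by
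$$P_0(\mathcal E^c)+C(\delta^4mnh^{D+2})^{1/2}.$$
This is below $1/2$ for small $c$ and large $n$. Now (10) gives the lower bound $(mn)^{-2\alpha/(4\alpha+D+2)}$, which completes the proof of Theorem 2. ∎

### C.3 Proof of Theorem 3

Let $\chi_0(s)=\exp[-1/\{s(1-s)\}]$ on $(0,1)$, and let it be zero elsewhere. Its Fourier transform at frequency $x$ is $O(e^{-c|x|^{1/2}})$. Put $\chi(s)=\chi_0(s)\sin\{(s-1/2)/h\}$. This function is odd about $1/2$ and satisfies $\|\chi\|_{C^\alpha}\lesssim h^{-\alpha}$. For small $h$, it also satisfies $\int\chi^2\gtrsim1$.

Use $\chi$ in place of $\chi_\xi$ in Section C.2. This gives a single alternative, which by (10) raises $\psi$ by order $h^{2\alpha}$.

Reveal all $k$ potential readings of a participant at the first assay. Their mean is sufficient for $S$. The two hypotheses therefore differ, for one participant, by at most $\|\chi*\phi_k\|_1$ in total variation, where $\phi_k$ is the Normal$(0,\sigma^2/k)$ density. Splitting the Fourier inversion integral at frequency $1/(2h)$ gives
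$$\|\chi*\phi_k\|_\infty\lesssim e^{-c'h^{-1/2}}+e^{-\sigma^2/(8kh^2)}.$$
For $1/h=Ck^{1/2}\log^2m$ with $C$ large, this is $O(m^{-4})$. Integrating over $[-m,m]$ and using the Gaussian tail outside gives $\|\chi*\phi_k\|_1=O(m^{-3})$.

Couple the two experiments participant by participant. They differ with probability $O(m^{-2})$, since at most $m$ participants are assayed on average. This proves (a).

For (b), inequality (9) applies with $N_1=m/k$. If $k>m$, it gives a constant lower bound. Otherwise, take the geometric mean of $k^{-\alpha}(\log m)^{-4\alpha}$ and $(k/m)^{1/2}$, with weights $1/(2\alpha+1)$ and $2\alpha/(2\alpha+1)$. The powers of $k$ cancel, and the result is at least $m^{-\alpha/(2\alpha+1)}(\log m)^{-2}$. ∎

## D. Proof of Theorem 4

**Upper bound.** Let $F_0$ be smooth and nonincreasing, equal to one on $(-\infty,1]$ and zero on $[2,\infty)$. Put $F_l(s)=F_0(2^ls)$, and choose $h_L=2^{-L}\asymp m^{-1/(2\alpha+\beta+2)}$. By A3,
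$$\left|\frac{E\{A\,1(W=w)\,YF_L(S)\}}{E\{A\,1(W=w)\,F_L(S)\}}-\mu(w,0)\right|\lesssim h_L^{\alpha+\beta},$$
and the denominator is at least $1/(2B^2)$. The distribution of $W$ can be estimated at rate $n^{-1/2}$. After truncating the estimated denominators from below, it therefore suffices to estimate $E\{\zeta F_L(S)\}$, where $\zeta$ is a bounded function of $V$ that vanishes when $A=0$.

Write $F_L=F_0+\sum_{l=1}^L(F_l-F_{l-1})$. Lemma 1 estimates the $F_0$ term with error $O(N^{-1/2})$ at cost $O(N)$.

With $h=2^{-l}$, the $l$th difference is $h$-smooth and supported in $[h,4h]$. Define $w_l$ as in Lemma 3, now with $c_0=\min(1,|\beta/2-1|)$, and put $M_l=\min(n,mw_lh^2)$. Include each participant independently with probability $M_l/n$. Apply Lemma 2(b) to the included vaccine recipients, and form $M_l^{-1}\sum_i\zeta_i\tilde F_i$.

By A3, this estimate is unbiased, has variance $\lesssim h^\beta/M_l$, and has cost $\lesssim mw_l$. The standard deviations sum to at most a constant times
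$$n^{-1/2}+m^{-1/2}\sum_{l=1}^L2^{-l(\beta/2-1)}w_l^{-1/2}\lesssim N^{-1/2}+m^{-1/2}h_L^{\beta/2-1}\asymp N^{-1/2}+h_L^{\alpha+\beta}.$$
This proves the upper bound.

**Lower bound.** Let $W$ be uniform and independent of everything else, and let $Y$ be a fair coin. For $h\le1$, put $p=h^\beta/4$, and take $0<\delta\le ch^\alpha$ with $c$ small.

Under $P_0$, a vaccine recipient has $S=h$ with probability $p$ and $S=0$ otherwise, independently of $Y$. Under $P_1$, change this probability to $p(1-\delta)$ among cases only. The law of $V$ is unchanged. Under $P_1$,
$$\mu(w,0)=\frac{1-p+p\delta}{2-2p+p\delta}\ge\frac12+\frac{p\delta}4,\qquad\mu(w,h)=\frac{1-\delta}{2-\delta}.$$
Both distributions thus satisfy A3, and their values of $\psi$ differ by at least $p\delta/4$.

Condition on all the $V_i$. For a vaccinated case $i$, let $T_i$ be the number of its readings, and let $\Lambda_i$ be their likelihood ratio for $S_i=h$ against $S_i=0$. Then
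$$\frac{dP_1}{dP_0}=\prod_i(1-y_i),\qquad y_i=\frac{p\delta(\Lambda_i-1)}{1-p+p\Lambda_i}.$$
Under $P_0$, each $y_i$ is a martingale that starts at zero and satisfies $|y_i|\le\delta$. Hence $\mathrm{KL}(P_0\|P_1)\lesssim\sum_iE_0y_i^2$.

Let $P^{(i)}$ be $P_0$ conditioned on $S_i=0$. On the observed data, $dP_0/dP^{(i)}=1-p+p\Lambda_i$. We use the inequalities $1-p+px\ge p(1+x)$ and
$$\frac{(x-1)^2}{1+x}\le2(\sqrt x-1)^2\le2(x-1-\log x).$$
Since $E^{(i)}\Lambda_i=1$, Wald's identity gives
$$E_0y_i^2=p^2\delta^2E^{(i)}\frac{(\Lambda_i-1)^2}{1-p+p\Lambda_i}\le2p\delta^2E^{(i)}(-\log\Lambda_i)=\frac{p\delta^2h^2}{\sigma^2}E^{(i)}T_i .$$
Also, $E^{(i)}T_i\le E_0T_i/(1-p)$. Summing over $i$ and averaging over the $V_i$ gives $\mathrm{KL}(P_0\|P_1)\lesssim mp\delta^2h^2$.

The choices $\delta=ch^\alpha$ and $h=m^{-1/(2\alpha+\beta+2)}$ yield the lower bound $m^{-(\alpha+\beta)/(2\alpha+\beta+2)}$.

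Finally, $y_i=0$ unless participant $i$ is assayed, so we also have $\mathrm{KL}(P_0\|P_1)\lesssim\delta^2N$. Taking $h=1$ and $\delta=cN^{-1/2}$ yields the lower bound $N^{-1/2}$. ∎
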